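# Common transversals of three or more families in random position

Claude

*Autonomous unpublished manuscript*

Mathematics Subject Classification: 05B35, 05D15, 60C05, 90C27

## 0. Abstract

Let $q\ge3$ families of $r$ sets be given on the same elements, such that for each family the elements can be split into $s$ transversals. It is shown that, after independent random relabellings, the families have a common transversal with probability tending to one as $r\to\infty$, provided that $s$ exceeds an explicit number $\sigma_q$. For three families $s=7$ suffices. For every integer $s$ with $2\le s<\sigma_q$ the statement is false. The existence theorem is proved for arbitrary uniformly dense matroids, together with a lower bound on the number of common bases and an estimate for the weight of one of them.

## 1. Introduction

Let $E$ be a set of $n$ elements with real weights $c_e$, and write $c(S)=\sum_{e\in S}c_e$. A transversal of a family of $r$ subsets of $E$ consists of $r$ distinct elements, one from each set. A partial transversal is a transversal of a subfamily. Lageweg [15] gave a primal-dual algorithm for a maximum weighted common partial transversal of two families, and tested it on random families. This paper concerns three or more families.

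His example extends naturally. Suppose that each job needs a work party, a machine and also a tool. Each kind of resource, considered alone, could process all jobs in $s$ periods without ever being idle. We ask for one period in which all three kinds are fully occupied.

The partial transversals of a family are the independent sets of a matroid. A matroid of rank $r$ on $E$ is *uniformly dense* if $|S|\le s\cdot\operatorname{rank}(S)$ for all $S\subseteq E$, where $s=n/r$. This holds if $E$ is a union of $s$ disjoint bases. Two uniformly dense matroids of the same rank always have a common base, and even one of weight at least $c(E)/s$ [11].

For three matroids the existence of a common base is NP-hard to decide [14]. In the uniformly dense case there is a common independent set of size at least $r/2$ [2], and a large $s$ does not improve this. Indeed, take $s/2$ copies of each of the triples 000, 011, 101, 110, and partition them according to each coordinate. No two elements are independent in all three partitions, and disjoint unions give the same ratio for every even $r$.

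We show that such examples depend on the relative position of the matroids. Put
$$\varphi(s)=\frac{\ln s}{(s-1)\ln\frac{s}{s-1}},$$
and let $\sigma_q>2$ be the solution of $\varphi(s)=q-1$. Our theorem says that **any $q$ uniformly dense matroids of rank $r$, with $n/r\ge s_0>\sigma_q$, have a common base with probability tending to one as $r\to\infty$, if they are relabelled independently at random.** The convergence is uniform over all such matroids. For integer $s$ the bound $\sigma_q$ is best possible.

The closest earlier result concerns partitions. If each family consists of disjoint sets of size $s$, a common transversal is a perfect matching in a random regular $q$-partite hypergraph. Cooper, Frieze, Molloy and Reed [9] found the threshold $\sigma_q$ in the non-partite version of that model. Our theorem shows that no matroid is worse than a partition. For maximum matchings in random graphs, which correspond to $q=2$, see [7]. Rota's basis conjecture has been proved for random bases [18] and random trees [19]. There the input itself is drawn from one specific model, whereas our matroids are arbitrary.

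The proof in [9] rests on exact enumeration, and on conditioning on the short cycles of a locally tree-like hypergraph [17][12]. A general matroid offers neither. We replace enumeration by the maximum entropy distribution on bases, as used in [5]. We replace short cycles by cyclic products of correlations, in the manner of the cycle expansion for spin glasses in [3].

In section 2 a weighted count of the common bases is introduced. Section 3 constructs the weights and studies the intersection of two random bases. Section 4 proves the theorem. Section 5 treats partial transversals and the sharpness of $\sigma_q$. Section 6 lists some numerical values and the limitations of the result.

## 2. Description of the method

Throughout, $q\ge3$ and $s_0>\sigma_q$ are fixed. The matroids $M_1,\dots,M_q$ on $E$ are uniformly dense of rank $r$, and
$$s=n/r\ge s_0,\qquad p=1/s,\qquad \lambda=rp.$$

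We first check that $\sigma_q$ is well defined. We have $\varphi=p\ln p/((1-p)\ln(1-p))$. From $-\ln(1-p)\le p/(1-p)$ we get, for $p\le\frac12$,
$$\frac{d}{dp}\ln\varphi\le\frac1{1-p}-\frac1{p\ln(1/p)}\le 2-\mathrm e<0 .$$
So $\varphi$ increases from $1$ to $\infty$ on $s\ge2$. Since $\varphi(6)<2$, we have $s>6$.

The linear programming relaxation of the common base problem asks for a point in all $q$ base polytopes. Uniform density says exactly that $(p,\dots,p)$ lies in the base polytope [11]. The relaxation is therefore feasible in every relative position, with a solution of weight $p\,c(E)$. For $q\ge3$ this does not imply an integer solution, and we count instead.

Let $\pi_1,\dots,\pi_q$ be independent uniform permutations of $E$. Let $\mu_i$ be a probability distribution on the bases of $M_i$, to be chosen in section 3. Define
$$L=\binom nr^{q-1}\sum_{|B|=r}\ \prod_{i=1}^q\mu_i(\pi_i^{-1}B).\tag{1}$$
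Only common bases of $\pi_1M_1,\dots,\pi_qM_q$ contribute to $L$, and $\mathbf EL=1$. The law of $L$ does not change if $\pi_1$ is the identity.

Let $P_i$ be the law of $|B\cap B'|$ for two independent samples from $\mu_i$. Let $H$ be the corresponding law for uniform $r$-sets. There are $\binom nr^2H(j)$ ordered pairs of $r$-sets with $j$ common elements, and $\pi_i$ permutes them transitively. Hence
$$\mathbf EL^2=\sum_{j=0}^r\frac{P_1(j)\cdots P_q(j)}{H(j)^{q-1}}.\tag{2}$$

We shall show that (2) is bounded. In general it does not tend to one, so this gives only a positive probability of success. The second step is to approximate $L$ by a product of positive factors that accounts for all of its variance.

## 3. The construction of a random base

In this section $M$ is one uniformly dense matroid with $s>6$. A log-concave sequence is understood to have no internal zeros.

**Lemma 1.** There is a random base $B$ of $M$, with law $\mu$, such that

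(a) $\Pr(e\in B)=p$ for all $e$;

(b) for each $S\subseteq E$, the sequence $\Pr(|B\cap S|=j)/\binom rj$ is log-concave;

(c) for each real function $f$ on the subsets of $E$,
$$\operatorname{Var}f(B)\le\mathbf E\sum_{e\in B}\bigl(f(B)-f(B-e)\bigr)^2 .$$

*Proof.* The point $(p,\dots,p)$ lies in the relative interior of a face of the base polytope. The vertices of that face are the bases of a matroid $M'$, and they are also bases of $M$. The function $\ln\sum_{B}\exp y(B)-p\,y(E)$, with the sum over the bases of $M'$, therefore attains its minimum at some $y\in\mathbb R^E$. Take $\mu(B)$ proportional to $\exp y(B)$ on these bases. Stationarity gives (a).

The generating polynomial of $\mu$ is strongly log-concave, or Lorentzian [5][8]. This property survives the substitution of one variable on $S$ and another on $E\setminus S$. For two variables it is equivalent to (b) [8].

Consider the Markov chain that deletes a uniform element $e$ of $B$ and then resamples $B$ from $\mu$, conditioned on containing $B-e$. For strongly log-concave $\mu$ its spectral gap is at least $1/r$ [4, Theorem 1.1]. That is, $\operatorname{Var}f(B)$ is at most $r$ times the expected conditional variance of $f(B)$ given the set $B-e$. This expected variance is at most $\mathbf E(f(B)-f(B-e))^2$, which gives (c). ∎

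For the uniform matroid the construction gives the uniform law. So the following results apply also to $H$.

Let $\xi$ be the incidence vector of $B$, and $G$ its covariance matrix. By (c) for linear functions,
$$G\mathbf 1=0,\qquad G_{ee}=p(1-p),\qquad 0\preceq G\preceq pI.\tag{3}$$
Let $B'$ be an independent copy of $B$, and let $P$ be the law of $|B\cap B'|$. Let $Q$ be the binomial law with parameters $r$ and $p$. Write $z=(j-\lambda)/\sqrt{1+\lambda}$.

**Lemma 2.** With an absolute constant $C$,

(a) $\mu(S)\le p^r$ for each $r$-set $S$;

(b) $P(j)\le C\exp(C|z|)\,Q(j)$ for all $j$;

(c) $\sum_{j\in\mathbb Z}|P(j+1)-P(j)|\le C/\sqrt\lambda$;

(d) the total variation distance between $P$ and $Q$ is at most $3p$.

*Proof.* For an $r$-set $S$, let $P_S$ be the law of $X=|B\cap S|$. Its mean is $\lambda$. By lemma 1(b), both $\rho_S=P_S/Q$ and $P_S$ are log-concave. The law $P$ is the average of $P_{B'}$.

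The set where $P_S>Q$ is an interval, and the two laws have the same mean. Hence $\mathbf Ef(X)\le\sum_jf(j)Q(j)$ for convex $f$; to see this, subtract from $f$ its chord over that interval. In particular $\operatorname{Var}X\le\lambda$, and
$$P_S(j)\le\mathbf E\binom Xj\le\binom rjp^j\le \exp(2\lambda)\,Q(j).$$
The case $j=r$ gives (a). The same estimate proves (b) when $\lambda$ is below any fixed $\lambda_0$, and (c) is then trivial. In proving (b) and (c) we may thus assume that $\lambda$ is large.

For any set $S$ put $V(S)=\operatorname{Var}|B\cap S|=\mathbf 1_S^TG\mathbf 1_S$. By (3),
$$\mathbf EV(B')=\operatorname{tr}G^2\ge\lambda(1-p)^2.\tag{4}$$
By lemma 1(c) and (3),
$$\operatorname{Var}V(B')\le\mathbf E\sum_{e\in B}\bigl(2(G\xi)_e-G_{ee}\bigr)^2\le8\operatorname{tr}G^3+2rp^2\le10\lambda p .$$
So $V(B')\ge\lambda/2$ except with probability $O(1/\lambda)$. A log-concave law on the integers with variance $V$ has no atom larger than $V^{-1/2}$ [6]. Therefore
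$$\mathbf E\max_jP_{B'}(j)=O(\lambda^{-1/2}).\tag{5}$$
Each $P_S$ is unimodal, so (c) follows.

For $|z|\le4$, Stirling's formula gives $Q(j)\ge1/(C\sqrt\lambda)$, and (b) follows from (5). By Chebyshev's inequality there is a point with $|z|\le2$ where $\rho_S\ge\frac34$. The range $3\le z\le4$ has $Q$-probability bounded away from zero, so it contains a point where $\rho_S=O(1)$. Extrapolating the concave function $\ln\rho_S$ from these two points gives $\rho_S\le C\exp(Cz)$ for $z\ge4$. The range $z\le-4$ is treated in the same way. This proves (b).

Finally, $j!\,P_S(j)$ is log-concave. Hence the size-biased version of $X$ is stochastically at most $X+1$. For such a variable, the total variation distance to the Poisson law with mean $\lambda$ is at most $1-\operatorname{Var}X/\lambda$ [10]. By (4), $P$ is within $2p$ of that Poisson law. The same bound puts $Q$ within $p$ of it, and (d) follows. ∎

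Put $\theta=(p(1-p))^{-1/2}$ and $\chi=\theta(\xi-p\mathbf 1)$, and let $\hat G=\theta^2G$ be the correlation matrix. It has unit diagonal and norm at most $s/(s-1)$. Hence
$$|\hat G_{ef}|\le\frac1{s-1}\quad(e\ne f),\qquad\quad \frac1n\sum_{e\ne f}\hat G_{ef}^2\le\frac1{s-1}.\tag{6}$$
Also $\|\chi\|^2=n$ and $\langle\chi,\chi'\rangle=\theta^2(|B\cap B'|-\lambda)$. The *step density* of a law on the integers is its histogram in the variable $\theta^2(j-\lambda)/\sqrt n$, normalized to have integral one.

**Lemma 3.** Let $r\to\infty$ along a sequence of matroids for which $s$ has a finite limit and $\frac1n\sum_{e\neq f}\hat G_{ef}^2\to\gamma$. Then the step density of $P$ converges in $L^1$ to the centred normal density with variance $1+\gamma$.

*Proof.* We bound the cumulants of $\chi$ by iterating lemma 1(c). For this device see [1], and for a continuous analogue of the lemma see [13].

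Define symmetric tensors $A_k(x)$ by the expansion
$$\frac{\exp\langle t,x\rangle}{\mathbf E\exp\langle t,\chi\rangle}=\sum_{k\ge0}\frac{\langle A_k(x),t^{\otimes k}\rangle}{k!}.$$
For a symmetric tensor $T$ of order $k$ put $f_T(x)=\langle T,A_k(x)\rangle$. For $k\ge1$ we have $\mathbf Ef_T(\chi)=0$ and $\partial_ef_T=kf_{T(e,\cdot)}$. Deleting $e$ from $B$ lowers $\chi_e$ by $\theta$. By Taylor's formula it changes $f_T(\chi)$ by
$$\sum_{l=1}^k\binom kl(-\theta)^lf_{T(e,\dots,e,\cdot)}(\chi),$$
where $e$ fills $l$ places. With $\|\cdot\|$ the Euclidean norm of a tensor, $\sum_e\|T(e,\dots,e,\cdot)\|^2\le\|T\|^2$. Lemma 1(c) and induction on $k$ now give
$$\mathbf Ef_T(\chi)^2\le C_k\|T\|^2,$$
with $C_k$ independent of $n$.

Let $\kappa_k$ be the $k$-th cumulant tensor of $\chi$. Multiplying the defining expansion at $x=\chi$ by $\chi_e$ and taking expectations gives $\kappa_{k+1}(e,\cdot)=\mathbf E\chi_eA_k(\chi)$. For $T=\kappa_{k+1}(e,\cdot)$ it follows that $\|T\|^2=\mathbf E\chi_ef_T(\chi)\le\sqrt{C_k}\,\|T\|$. Summing over $e$, we obtain $\|\kappa_k\|^2=O(n)$ for each fixed $k$.

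Now $\mathbf E\langle\chi,\chi'\rangle^k=\|\mathbf E\chi^{\otimes k}\|^2$. The tensor $\mathbf E\chi^{\otimes k}$ is a sum of tensor products of cumulants, one for each partition of $\{1,\dots,k\}$ without singletons. A partition with $b$ blocks gives a term of squared norm $O(n^b)$. So only partitions into pairs matter at order $n^{k/2}$.

The inner product of the terms of two pairings is a product of traces of powers of $\hat G$, one for each cycle in their union. Each trace is $O(n)$, and there are fewer than $k/2$ cycles unless the pairings coincide. Since $\operatorname{tr}\hat G^2/n\to1+\gamma$, the moments of $\langle\chi,\chi'\rangle/\sqrt n$ tend to those of the stated normal law.

This proves weak convergence. By lemma 2(c) the step densities have uniformly bounded variation. By Helly's theorem, every subsequence therefore has a further subsequence converging almost everywhere, necessarily to the normal density. Scheffé's lemma gives convergence in $L^1$. ∎

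## 4. Proof of existence

We take the $\mu_i$ from lemma 1. We first determine the limit of (2), and afterwards show that $L$ is rarely small. Put
$$d(\alpha)=\alpha\ln\frac\alpha p+(1-\alpha)\ln\frac{1-\alpha}{1-p}.$$
The next lemma corresponds to the maximization in the second moment calculation of [9].

**Lemma 4.** If $1<u<\varphi(s)$, then $s>u+1$ and
$$u(s-1)\,d\Bigl(\frac{1-\alpha}{s-1}\Bigr)\le d(\alpha)\qquad(0\le\alpha\le1).$$

*Proof.* Let $\psi(\alpha)$ be the left side minus the right side. Then $\psi(p)=\psi'(p)=0$, and the hypothesis says that $\psi(1)<0$. The sign of $\psi''(\alpha)$ is that of
$$u\alpha-1+\frac{1-\alpha}{s-1},$$
which increases strictly with $\alpha$. So $\psi$ is concave on some interval $[0,\alpha_0]$ and convex on $[\alpha_0,1]$.

If $\alpha_0\le p$, convexity would give $\psi(1)\ge0$. Hence $\alpha_0>p$, which is the inequality $s>u+1$. Concavity gives $\psi\le0$ on $[0,\alpha_0]$, and convexity extends this to $[\alpha_0,1]$. ∎

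Fix $u$ with $q-1<u<\varphi(s_0)$. Lemma 4 applies with this $u$ to all $s\ge s_0$. In particular $s_0>q$.

In lemmas 5 to 7 we consider a sequence of instances with $r\to\infty$. We assume that either $s\to\infty$, or $s$ has a finite limit and the limit $\gamma_i$ of lemma 3 exists for each $M_i$. Every sequence with $r\to\infty$ has such a subsequence.

In the second case, let $A$ be the $q\times q$ matrix with zero diagonal and $A_{ij}=\gamma_j$ for $i\ne j$. Put
$$\Lambda_m=\sum_{k=2}^m\frac{\operatorname{tr}A^k}{2k},\qquad\Lambda=\lim_{m\to\infty}\Lambda_m=-\tfrac12\ln\det(I-A).$$
By (6) the row sums of $A$ are at most $(q-1)/(s_0-1)<1$. So $\Lambda\le\Lambda^*$ for a constant $\Lambda^*$ depending only on $q$ and $s_0$.

**Lemma 5.** If $s\to\infty$, then $\mathbf EL^2\to1$. Otherwise $\mathbf EL^2\to\exp\Lambda$.

*Proof.* By (2), $\mathbf EL^2$ is the expectation under $Q$ of
$$\Phi=(Q/H)^{q-1}\prod_i(P_i/Q).$$
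We first show that $\Phi$ is uniformly integrable.

Write $b(l,k)=\binom lkp^k(1-p)^{l-k}$. Then $Q(j)/H(j)=b(n,r)/b(n-r,r-j)$. By Stirling's formula $b(n,r)=O(r^{-1/2})$, and
$$b(l,k)\ge\frac{\exp(-l\,d(k/l))}{C\sqrt{k+1}}.$$
Put $h(j)=r\,d(j/r)$. Lemma 4 and lemma 2(b) give
$$\Phi(j)\le C'\exp\Bigl(\frac{q-1}{u}\,h(j)+qC|z|\Bigr).$$
Under $Q$, Chernoff's bound gives $\Pr(h\ge t)\le2\exp(-t)$, and each exponential moment of $|z|$ is bounded uniformly in $r$ and $p$. Since $(q-1)/u<1$, Hölder's inequality shows that $\Phi$ has a bounded moment of some order greater than one.

If $s\to\infty$, lemma 2(d) shows that $P_i/Q$ and $H/Q$ tend to one in $Q$-probability. The first statement follows.

Otherwise let $f_v$ be the centred normal density with variance $v$, and put $v_i=1+\gamma_i$. By lemma 3 the step densities of $P_i$ and $H$ tend in $L^1$ to $f_{v_i}$ and $f_1$. That of $Q$ tends to a normal density by the de Moivre–Laplace theorem. Uniform integrability now gives
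$$\mathbf EL^2\to\int\frac{f_{v_1}\cdots f_{v_q}}{f_1^{\,q-1}}=\Bigl[\prod_iv_i\cdot\Bigl(1-\sum_i\frac{\gamma_i}{v_i}\Bigr)\Bigr]^{-1/2}.$$
The expression in square brackets is $\det(I-A)$. ∎

In lemmas 6 and 7, $s$ has a finite limit. For each $i$ define a symmetric matrix $\Gamma_i$ with zero diagonal by
$$\Gamma_i(e,f)=(\hat G_i)_{ef}+\frac1{n-1}\qquad(e\ne f).$$
By (3) and (6), its entries are at most $\frac12$ in absolute value, its operator norm is at most 2, and
$$\Gamma_i\mathbf 1=0,\qquad\frac1n\sum_{e,f}\Gamma_i(e,f)^2\to\gamma_i.\tag{7}$$
Let $\chi^i$ be the vector $\chi$ for a sample from $\mu_i$. The form $\langle\chi^i,\Gamma_i\chi^i\rangle$ is bounded by $2n$ in absolute value and has mean $\sum_{e,f}\Gamma_i(e,f)^2$. By lemma 1(c) its variance is at most $4\theta^2\mathbf E\|\Gamma_i\chi^i\|^2=O(n)$. Hence
$$\langle\chi^i,\Gamma_i\chi^i\rangle/n\to\gamma_i\quad\text{boundedly and in probability.}\tag{8}$$

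Let $F$ be a fixed loopless multigraph with $k$ vertices, none of them isolated. For each vertex $a$ let $g_a$ be a function on $E$, bounded by a constant. Put
$$\hom_i(F)=\sum_x\prod_ag_a(x_a)\prod_{ab\in F}\Gamma_i(x_a,x_b),$$
where $x$ runs over all maps from the vertices to $E$. Let $\operatorname{inj}_i(F)$ be the same sum over injective maps. Unless stated otherwise, $g_a=1$.

**Lemma 6.** We have $\hom_i(F)=O(n^{k/2})$. If some component of $F$ has at least three vertices, then $\hom_i(F)=O(n^{(k-1)/2})$. Moreover,
$$\operatorname{inj}_i(F)=\hom_i(F)+O(n^{(k-1)/2}).$$

*Proof.* We use a theorem of Mingo and Speicher [16]. Attach $n\times n$ matrices of bounded operator norm to the edges of a connected multigraph, loops allowed. The corresponding sum is $O(n)$ if there is no bridge. Otherwise it is $O(n^{l/2})$, where $l$ is the number of leaves of the tree obtained by contracting all edges that are not bridges.

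Represent each $g_a$ by a loop carrying a diagonal matrix. A component with two vertices then contributes $O(n)$. A component with $k'\ge3$ vertices contributes $O(n^{(k'-1)/2})$. This proves the first two statements.

By inclusion-exclusion, $\operatorname{inj}_i(F)-\hom_i(F)$ is a fixed linear combination of sums $\hom_i$ over graphs obtained from $F$ by identifying vertices. If an edge becomes a loop, the sum vanishes, because $\Gamma_i$ has zero diagonal. To the other graphs we apply the first statement, with at most $k-1$ vertices. ∎

A *diagram* $D$ is a loopless multigraph with edges coloured by $1,\dots,q$, in which every vertex meets at least two colours. Let $D_i$ be the graph formed by the edges of colour $i$ and their ends. Write $|D|$ and $|D_i|$ for the numbers of vertices. Put
$$T(D)=\sum_{x\text{ injective}}\ \prod_i\ \prod_{ab\in D_i}\Gamma_i(\pi_i^{-1}x_a,\pi_i^{-1}x_b).$$

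A *ring* is a coloured cycle on distinct elements of $E$ in which consecutive edges have different colours. Length two is allowed. The *value* $w(R)$ of a ring $R$ is the product of $\Gamma_i(\pi_i^{-1}e,\pi_i^{-1}f)$ over its edges $ef$, where $i$ is the colour of the edge. Thus $|w(R)|\le\frac12$.

Fix $m$, and consider only rings of length at most $m$. Let $Y_j$ be the sum of $w(R_1)\cdots w(R_j)$ over all sets of $j$ distinct rings. Let $Z_j$ be the same sum restricted to sets of pairwise vertex-disjoint rings. Put $U=\sum_Rw(R)^2$. We have $Y_0=Z_0=1$ and $Y_1=Z_1$.

**Lemma 7.** For fixed $j$ and $l$,

(a) $\mathbf E(Y_j-Z_j)^2\to0$;

(b) $\mathbf EZ_jZ_l$ tends to $\Lambda_m^j/j!$ if $j=l$ and to zero otherwise, and $\mathbf EU\to\Lambda_m$;

(c) $\mathbf ELZ_j\to\Lambda_m^j/j!$.

*Proof.* The permutations are independent. So, with $(n)_k$ the falling factorial,
$$\mathbf ET(D)=(n)_{|D|}\prod_i\frac{\operatorname{inj}_i(D_i)}{(n)_{|D_i|}}.\tag{9}$$
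We have $|D|\le\frac12\sum_i|D_i|$, with equality only if each vertex meets exactly two colours. Also $\hom_i$ vanishes on a single edge, by (7). Lemma 6 therefore shows that (9) tends to zero unless both of the following hold:

1. each vertex meets exactly two colours;
2. each component of each $D_i$ consists of two vertices joined by at least two edges.

If these hold and all multiplicities equal two, then by (7) and lemma 6 the limit of (9) is the product of $\gamma_i$ over the double edges, where $i$ is the colour.

A ring of length $k$ has $2k$ descriptions, obtained by choosing a starting vertex and a first edge. Consider tuples of such descriptions, with prescribed colour sequences and a prescribed pattern of coincidences among their vertices. The sum of the products of their values is $T(D)$, where $D$ is the union of the rings with multiplicities.

If $D$ satisfies 1 and 2, then it is a disjoint union of rings when multiplicities are ignored. Any two rings of the tuple are then equal or disjoint, and each occurs at least twice. All other patterns contribute $o(1)$ in expectation.

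Every term of $(Y_j-Z_j)^2$ contains two different rings that meet. This proves (a). In $Z_jZ_l$ only the terms in which the two sets of rings are equal remain. The sum of $\gamma_{i_1}\cdots\gamma_{i_k}$ over the colour sequences of a ring of length $k$ is $\operatorname{tr}A^k$. Dividing by $2k$ for each ring, and by $j!$ for their order, gives (b).

For (c), let $D$ be a disjoint union of cycles in which consecutive edges have different colours. By the same counting, it suffices to show that $\mathbf E\,L\,T(D)$ tends to the product of $\gamma_i$ over the edges of $D$.

By (1), the probability measure with density $L$ can be generated as follows. Choose a uniform $r$-set $B$ and independent bases $B_i$ with laws $\mu_i$. Then choose each $\pi_i$ uniformly subject to $\pi_iB_i=B$.

Condition on $B,B_1,\dots,B_q$, and fix an injective map $x$. Put $\tau_a=\theta(\mathbf 1_B(x_a)-p)$. On the vertices of $D_i$, the map $\pi_i^{-1}x$ is uniform among the injective maps that send each $a$ to an element $e$ with $\chi^i_e=\tau_a$. The indicator of this condition, divided by its average over $e\in E$, is $g_a(e)=1+\tau_a\chi^i_e$.

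Since $D_i$ is a matching, lemma 6 and (7) show that the conditional expectation of the factor of colour $i$ is
$$(1+O(1/n))\,n^{-|D_i|}\operatorname{inj}_i(D_i)=n^{-|D_i|/2}\Bigl[\Bigl(\frac{\langle\chi^i,\Gamma_i\chi^i\rangle}{n}\Bigr)^{|D_i|/2}\prod_{a\in D_i}\tau_a+o(1)\Bigr].$$
The error is uniform in $x$ and in the conditioning.

Each vertex lies in exactly two of the $D_i$. So the product over $i$ contains the factor $n^{-|D|}\prod_a\tau_a^2$. The sum of this factor over $x$ tends to one, because $\sum_e\theta^2(\mathbf 1_B(e)-p)^2=n$. An application of (8) completes the proof. ∎

**Lemma 8.** For each $\varepsilon>0$ there are $\delta>0$ and $r_0$, depending only on $q,s_0,\varepsilon$, such that $\Pr(L<\delta)\le\varepsilon$ whenever $r\ge r_0$.

*Proof.* Choose $t\ge1$ with $2\Lambda^*/t\le\varepsilon/4$, and put $\delta=\frac14\exp(-2t)$. If no $r_0$ exists, there is a sequence of counterexamples of one of the two kinds considered above. If $s\to\infty$, then $L\to1$ in probability by lemma 5, a contradiction. So let $s$ have a finite limit.

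By lemmas 5 and 7, for fixed $m$ and $J$,
$$\mathbf E\Bigl(L-\sum_{j\le J}Y_j\Bigr)^2\to\exp\Lambda-\sum_{j\le J}\frac{\Lambda_m^j}{j!}.\tag{10}$$
Choose $m$ and $J$ so large that the right side is at most $\varepsilon\delta^2/4$, and that $2^{-J}\exp(4t)\le2\delta$.

By lemma 7(b), the event that $|Y_1|\le t$ and $U\le t$ fails with probability at most $2\Lambda^*/t+o(1)$. Suppose that it holds. Since $\ln(1+w)\ge w-w^2$ for $|w|\le\frac12$,
$$\sum_{j\ge0}Y_j=\prod_R(1+w(R))\ge\exp(Y_1-U)\ge4\delta .$$
For complex $\zeta$ with $|\zeta|=2$, the inequality $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ gives
$$\Bigl|\sum_j\zeta^jY_j\Bigr|=\prod_R|1+\zeta w(R)|\le\exp(2|Y_1|+2U)\le\exp(4t).$$
By Cauchy's estimate, $|Y_j|\le2^{-j}\exp(4t)$. Hence $\sum_{j\le J}Y_j\ge2\delta$.

On this event, $L<\delta$ therefore forces $|L-\sum_{j\le J}Y_j|>\delta$. By (10) that has probability at most $\varepsilon/4+o(1)$. Altogether $\Pr(L<\delta)\le\varepsilon/2+o(1)$, a contradiction. ∎

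**Theorem.** Let $q\ge3$, $s_0>\sigma_q$ and $\varepsilon>0$. There are $\delta>0$ and $r_0$, depending only on these three numbers, with the following property. Let $M_1,\dots,M_q$ be uniformly dense matroids of rank $r\ge r_0$ on a set $E$ of $n\ge s_0r$ elements. Put $s=n/r$, and let $c$ be any real weights on $E$. Let $\pi_2,\dots,\pi_q$ be independent uniform permutations of $E$. Then, with probability at least $1-\varepsilon$, the matroids $M_1,\pi_2M_2,\dots,\pi_qM_q$ have at least
$$\delta N_0,\qquad\text{where}\quad N_0=s^{qr}\binom nr^{1-q},$$
common bases, and one of these satisfies
$$\Bigl|c(B)-\frac{c(E)}s\Bigr|\le\frac1\delta\Bigl(\frac1s\sum_ec_e^2\Bigr)^{1/2}.\tag{11}$$

*Proof.* Let $\pi_1$ be the identity. Apply lemma 8 with $\varepsilon/2$, and decrease $\delta$ if necessary so that $\delta\le\varepsilon/2$. By lemma 2(a), each common base contributes at most $1/N_0$ to $L$. So $L\ge\delta$ implies the bound on their number.

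Let $L'$ be the part of (1) that comes from sets violating (11). Its expectation is the $\mu_1$-measure of these sets. By (3) and Chebyshev's inequality, this is at most $\delta^2$. Hence $\Pr(L'\ge\delta)\le\delta\le\varepsilon/2$. If $L\ge\delta>L'$, some common base satisfies (11). Q.E.D.

## 5. A common partial transversal with large cardinality

We return to families of sets. For integer $s$ the theorem gives an exact threshold.

**Corollary 1.** Fix integers $q\ge3$ and $s\ge2$. Consider $q$ families of $r$ sets, each of which allows $E$ to be split into $s$ transversals. Relabel them independently at random, and let $r\to\infty$.

(a) If $s>\sigma_q$, they have a common transversal with probability tending to one, uniformly in the families.

(b) Otherwise, if each family consists of disjoint sets of size $s$, the probability of a common transversal tends to zero exponentially.

*Proof.* Part (a) is the theorem for transversal matroids. In (b) each family has $s^r$ transversals, so the expected number of common transversals is exactly $N_0$. By Stirling's formula,
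$$\ln N_0=r\Bigl(\ln s-(q-1)(s-1)\ln\frac s{s-1}\Bigr)+O(\ln r).$$
The coefficient of $r$ is negative if $s<\sigma_q$. Equality $s=\sigma_q$ would mean $s^{k-1}=(s-1)^k$ with $k=(q-1)(s-1)\ge2$. This is impossible, since $s$ and $s-1$ are coprime. ∎

By Markov's inequality, the same partitions show that for integer $s$ the bound $\delta N_0$ is best possible up to the value of $\delta$.

The families need not have equally many sets.

**Corollary 2.** Let $q\ge3$ be fixed, and let $s>\sigma_q$ be an integer, possibly depending on $n$. Suppose that for each of $q$ families the set $E$ can be split into $s$ partial transversals. After independent random relabellings, the families have a common partial transversal of $\lfloor n/s\rfloor$ elements with probability tending to one as $n/s\to\infty$.

*Proof.* Put $r=\lfloor n/s\rfloor$. In each transversal matroid, $\operatorname{rank}(S)\ge|S|/s\ge r|S|/n$. Its truncation to rank $r$ is therefore uniformly dense. Apply the theorem with $s_0=\lfloor\sigma_q\rfloor+1$. ∎

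The example of section 1 shows that, without relabelling, three families may reach only half of this cardinality.

Other matroids give further instances, each with probability tending to one as the rank grows.

- Let a graph be a union of seven disjoint spanning trees. Colour its edges twice, independently and at random, each time with colour classes of size seven. Then some spanning tree has distinct colours in both colourings.
- A linear code with a transitive automorphism group has a uniformly dense matroid, since the average of its bases is a constant vector. So any three such codes of equal length and dimension, with rate at most $1/7$, have a common information set after random permutations of their coordinates.

## 6. Computational aspects

Table 1 lists the least integer $s$ exceeding $\sigma_q$. For large $q$ we have $\sigma_q\sim\exp(q-1)$.

Table 1.

| $q$ | least $s$ | $\varphi(s-1)$ | $\varphi(s)$ |
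|---|---|---|---|
| 3 | 7 | 1.965 | 2.104 |
| 4 | 19 | 2.975 | 3.025 |
| 5 | 53 | 3.990 | 4.008 |

Unlike the method of [15], the proof gives no efficient algorithm for finding a common transversal, and it gives no explicit value of $r_0$. Estimate (11) compares one common base with the uniform fractional solution; it does not determine the maximum weight. Sharpness has been shown only for integer $s$. Finally, the proof requires all but one of the families to be relabelled. We do not know what happens if two families keep a prescribed relative position and only a third is random.

## References

1. Adamczak, R. and P. Wolff, "Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order", *Probab. Theory Related Fields*, 162 (2015), 531-586.
2. Aharoni, R. and E. Berger, "The intersection of a matroid and a simplicial complex", *Trans. Amer. Math. Soc.*, 358 (2006), 4895-4917.
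3. Aizenman, M., J.L. Lebowitz and D. Ruelle, "Some rigorous results on the Sherrington-Kirkpatrick spin glass model", *Comm. Math. Phys.*, 112 (1987), 3-20.
4. Anari, N., K. Liu, S. Oveis Gharan and C. Vinzant, "Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid", *Ann. of Math.*, 199 (2024), 259-299.
5. Anari, N., S. Oveis Gharan and C. Vinzant, "Log-concave polynomials I: Entropy and a deterministic approximation algorithm for counting bases of matroids", *Duke Math. J.*, 170 (2021), 3459-3504.
6. Bobkov, S.G., A. Marsiglietti and J. Melbourne, "Concentration functions and entropy bounds for discrete log-concave distributions", *Combin. Probab. Comput.*, 31 (2022), 54-72.
7. Bordenave, C., M. Lelarge and J. Salez, "Matchings on infinite graphs", *Probab. Theory Related Fields*, 157 (2013), 183-208.
8. Brändén, P. and J. Huh, "Lorentzian polynomials", *Ann. of Math.*, 192 (2020), 821-891.
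9. Cooper, C., A. Frieze, M. Molloy and B. Reed, "Perfect matchings in random r-regular, s-uniform hypergraphs", *Combin. Probab. Comput.*, 5 (1996), 1-14.
10. Daly, F., C. Lefèvre and S. Utev, "Stein's method and stochastic orderings", *Adv. in Appl. Probab.*, 44 (2012), 343-372.
11. Edmonds, J., "Submodular functions, matroids and certain polyhedra", pp. 69-87 in R. Guy (ed.), *Combinatorial Structures and their Applications*, Gordon and Breach, New York (1970).
12. Janson, S., "Random regular graphs: asymptotic distributions and contiguity", *Combin. Probab. Comput.*, 4 (1995), 369-405.
13. Jiang, H., Y.T. Lee and S.S. Vempala, "A generalized central limit conjecture for convex bodies", in *Geometric Aspects of Functional Analysis*, Springer (2020).
14. Karp, R.M., "Reducibility among combinatorial problems", pp. 85-103 in *Complexity of Computer Computations*, Plenum, New York (1972).
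15. Lageweg, B.J., *An algorithm for a maximum weighted common partial transversal*, Report BW 25/73, Mathematisch Centrum, Amsterdam (1973).
16. Mingo, J.A. and R. Speicher, "Sharp bounds for sums associated to graphs of matrices", *J. Funct. Anal.*, 262 (2012), 2272-2288.
17. Robinson, R.W. and N.C. Wormald, "Almost all regular graphs are Hamiltonian", *Random Structures Algorithms*, 5 (1994), 363-374.
18. Sauermann, L., "Rota's basis conjecture holds for random bases of vector spaces", *European J. Combin.* (2024).
19. "Rota's basis conjecture for random trees", arXiv:2612.13854 (2026).
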